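# The Exact Worst-Case Error of Weyl-Calculus LCHS Formulas: A Ridge Function Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear combination of Hamiltonian simulation (LCHS) formula approximates $f(A)$, with $A=X+\mathrm iY$, by a combination of the unitaries $e^{-\mathrm i(uX+vY)}$. Its error is the Weyl quantization of a scalar residual, which Ni and Ying bound by a local Wiener norm. We determine the worst-case error exactly, over matrices of all sizes whose numerical range lies in a given compact convex set with nonempty interior. The answer is an infimum over decompositions into ridge functions, that is, functions of a single linear form.

The proof rests on a realization theorem: positivity of the one-dimensional marginals is the only constraint on the Weyl calculus of two operators. In particular, a compactly supported distribution on the plane is the Wigner distribution of two bounded observables if and only if all its marginals are probability measures. This is false for three observables.

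For bounded symbols of bandwidth $R$, the Wiener norm can overstate the worst case by a factor of order $R$, and the supremum norm can understate it by the same factor. For polynomial residuals, we also give a closed formula for a single angular mode on the disc, and an exact semidefinite program of polynomial size on polygons and discs.

## 1 Introduction

Linear combination of Hamiltonian simulation implements a non-unitary matrix function as a weighted sum of unitary evolutions [ALL23, LS25]. Write $A=X+\mathrm iY$ with $X,Y$ Hermitian. Ni and Ying [NY26a] extended the method from the exponential to any $f$ analytic near the numerical range $W(A)$. Their formulas have the form

$$f(A)\approx\int_{D_R}e^{-\mathrm i(uX+vY)}\,\mathrm d\mu(u,v),\tag{1}$$

where $D_R$ is the closed disc of radius $R$ and $\mu$ is a complex measure of total variation $\lambda$.

The right side of (1) is the Weyl quantization $\mathrm{Op}(h)(A)$ of $h(x,y)=\int e^{-\mathrm i(ux+vy)}\,\mathrm d\mu$. The left side is the quantization of $f(x+\mathrm iy)$. The error is therefore $\mathrm{Op}(g)(A)$ for the residual $g=f-h$.

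An algorithm typically knows only a convex set $\Omega$ that contains $W(A)$. The quantity it must control is

$$\|g\|_{\mathrm{Op}(\Omega)}:=\sup\big\{\|\mathrm{Op}(g)(A)\|:\ N\ge1,\ A\in\mathrm{Mat}_N(\mathbb C),\ W(A)\subset\Omega\big\}.\tag{2}$$

Testing on scalars gives a lower bound, and the main estimate of [NY26a] gives an upper bound by the local Wiener norm:

$$\|g\|_{L^\infty(\Omega)}\le\|g\|_{\mathrm{Op}(\Omega)}\le\|g\|_{W(\Omega)}.\tag{3}$$

The two ends of (3) are scalar quantities, while the middle involves noncommuting matrices of unrestricted size. This suggests the following question.

> *Can the worst-case error (2) be expressed exactly in terms of scalar functions on $\Omega$, and how far can it be from the two ends of (3)?*

One source of estimates is immediate. Put $t_\theta=x\cos\theta+y\sin\theta$. The quantization of a *ridge function* $\phi(t_\theta)$ is $\phi(X\cos\theta+Y\sin\theta)$, which the spectral theorem controls. We show that all estimates for the Weyl calculus on $\Omega$ follow from this observation, once the ridge functions are allowed to be matrix-valued.

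### 1.1 Main results

Throughout the paper, $\Omega\subset\mathbb R^2=\mathbb C$ is compact and convex with nonempty interior, and $I_\theta=t_\theta(\Omega)$.

#### 1.1.1 An exact formula for the error

**Result 1** (Informal version of Theorem 11). *For a polynomial $p(x,y)$, the norm $\|p\|_{\mathrm{Op}(\Omega)}$ is the infimum of all $\gamma$ for which there are finite decompositions*

$$p=\sum_jp_j(t_{\theta_j}),\qquad \gamma=\sum_ja_j(t_{\theta_j})=\sum_jb_j(t_{\theta_j})$$

*by univariate polynomials satisfying $a_j,b_j\ge0$ and $|p_j|^2\le a_jb_j$ on $I_{\theta_j}$. For any residual $g$ of finite local Wiener norm,*

$$\|g\|_{\mathrm{Op}(\Omega)}=\inf_{p}\big(\|p\|_{\mathrm{Op}(\Omega)}+\|g-p\|_{W(\Omega)}\big).$$

The choice $p=0$ returns the upper bound in (3). Constant weights $a_j,b_j$ return the triangle inequality for a sum of ridge functions. Each of these special cases can lose an unbounded factor (Proposition 15).

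#### 1.1.2 The Weyl calculus is characterized by its marginals

**Result 2** (Informal version of Theorem 7, Corollary 8 and Theorem 20). *A matrix-valued linear functional on $\mathbb C[x,y]$ is a compression of the Weyl calculus of a bounded operator with numerical range in $\Omega$ if and only if, for every $\theta$, its marginal in direction $\theta$ is a positive measure on $I_\theta$. Consequently, a compactly supported distribution on $\mathbb R^2$ is the Wigner distribution of two bounded self-adjoint operators if and only if all its marginals are probability measures. Both statements fail on $\mathbb R^3$.*

#### 1.1.3 Sharp comparison with the scalar norms

**Result 3** (Informal version of Theorem 17). *Among symbols of large bandwidth $R$ that are bounded by $1$ on the plane, all three norms in (3) are $O(R)$. There is such a symbol with $\|h\|_{\mathrm{Op}(\Omega)}=O(1)$ and $\|h\|_{W(\Omega)}\asymp R$. There is another with $\|h\|_{\mathrm{Op}(\Omega)}\asymp R$. The constants depend only on $\Omega$.*

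It follows that the Hölder norm $C^\alpha$ controls the Weyl calculus uniformly in the dimension when $\alpha>1$, and does not when $\alpha<1$ (Corollary 18).

#### 1.1.4 Evaluating the error

**Result 4** (Informal version of Corollary 13 and Theorem 19). *On the unit disc, the norm (2) of a polynomial with a single angular mode equals an error of best polynomial approximation on $[-1,1]$. On a polygon or a disc, the norm (2) of any polynomial of degree $d$ is the value of a semidefinite program with blocks of order $O(d^2)$.*

### 1.2 Related work

The closest results on LCHS concern $f(z)=e^{-z}$ on the half-plane. Ni and Ying [NY26b] found the least worst-case error of one-dimensional formulas and showed that the Wiener bound is attained by the optimal kernel; see also [AB26]. Their realization lemma approximates bounded analytic functions of one variable by matrix elements. It uses matrices of growing norm, so it does not preserve a compact numerical range. Wang, Liang, Chen and Liu [WLCL26] write analytic matrix functions as angular averages of functions of $X\cos\theta+Y\sin\theta$. These are ridge decompositions, and the resulting norm bounds correspond to constant weights in Result 1.

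The Weyl calculus of bounded operators was developed by Anderson [And69]. Schwonnek and Werner [SW18] study its expectations as Wigner distributions, which they define through their marginals. We have not found the converse in Result 2 in the literature. McCarthy and Timoney [MT10] prove inequalities for symmetrized polynomials in contractions, and Garcia and Volčič [GV25] prove positivity of a particular family of symmetrized polynomials. Heinävaara [Hei23] represents traces of functions of a pencil by a positive planar measure, which is also special to two matrices. For general noncommutative polynomials, positivity is certified by noncommutative sums of squares [HM04, HKM12]. Our certificates contain only commutative polynomials in one variable.

Our realization argument borrows from two sources. The first is the construction of Helton–Vinnikov-type determinantal representations [HV07] by factoring a matrix of moments [GKVW16]. The second is the Agler–Young model for $\Gamma$-isometries [AY03], from which we take the algebra in Step 3 of the proof of Theorem 7. Realization theorems for Pick functions of two variables [AM14, ATY16] are also close. They produce pencils with one coefficient between $0$ and $1$, which in our terms confines the numerical range to a strip. Theorem 7 treats matrix-valued marginals and imposes the constraints of $\Omega$ in all directions at once.

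### 1.3 Organization of the paper

Section 2 collects notation and standard facts. Section 3 proves the realization theorem, and Section 4 derives the error formula from it. Section 5 compares the three norms in (3). Section 6 gives the semidefinite program, and Section 7 gives the counterexample in three variables. Section 8 lists the remaining questions.

## 2 Preliminaries: Weyl calculus and ridge functions

Write $z=x+\mathrm iy$ and $\mathcal P=\mathbb C[x,y]$, and let $\mathcal P_m$ denote the polynomials of degree at most $m$. Inner products are linear in the first argument. For a bounded operator $A=X+\mathrm iY$, put

$$X_\theta=X\cos\theta+Y\sin\theta,\qquad \sigma(\theta)=\max I_\theta.$$

We call $A$ *admissible* if $W(A)\subset\Omega$. This is equivalent to $X_\theta\preceq\sigma(\theta)I$ for all $\theta$, and it places the spectrum of $X_\theta$ in $I_\theta$.

The operator $\mathrm{Op}(x^ay^b)(A)$ is the average of all words with $a$ letters $X$ and $b$ letters $Y$. We omit the argument $A$ when it is clear. The powers $t_\theta^b$ span the forms of degree $b$, so $\mathrm{Op}$ is the unique linear map on $\mathcal P$ with $\mathrm{Op}(\phi(t_\theta))=\phi(X_\theta)$. It satisfies

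$$\mathrm{Op}(\bar p)=\mathrm{Op}(p)^\dagger,\qquad \mathrm{Op}\big((z+\zeta\bar z)^b\big)=(A+\zeta A^\dagger)^b\quad(\zeta\in\mathbb C).\tag{4}$$

Let $\mathcal W(\Omega)$ consist of the restrictions to $\Omega$ of functions $g=\int e^{-\mathrm i(ux+vy)}\,\mathrm d\mu$, where $\mu$ is a finite complex measure. The norm $\|g\|_{W(\Omega)}$ is the infimum of the total variations of such $\mu$. For functions on the whole plane we write $\|g\|_W$.

We use the following facts from [NY26a, Section 3]. For an admissible matrix $A$, the matrix $\mathrm{Op}(g)(A)=\int e^{-\mathrm i(uX+vY)}\,\mathrm d\mu$ depends only on $g|_\Omega$. It agrees with the preceding definition on polynomials, and it equals $f(A)$ when $g=f$ is analytic near $\Omega$. These facts give (3).

For $F\in C_c^\infty(\mathbb R^2)$ we have $\|F\|_W=(2\pi)^{-1}\|\hat F\|_{L^1}$. For $r>0$, the Cauchy–Schwarz inequality and Plancherel's theorem give

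$$\int_{|\xi|\le r}|\hat F|\le Cr\|F\|_{L^2},\qquad\int_{|\xi|>r}|\hat F|\le Cr^{-1}\|\Delta F\|_{L^2}.\tag{5}$$

Using a cutoff, we see that functions smooth near $\Omega$ belong to $\mathcal W(\Omega)$, and that $C^2$ convergence near $\Omega$ implies convergence in $\mathcal W(\Omega)$. Polynomials are dense in $\mathcal W(\Omega)$: truncate $\mu$ to a compact set and take Taylor polynomials.

The next lemma lets us pass from operators to matrices.

**Lemma 5.** *Let $A$ be an admissible operator, let $\psi_1,\dots,\psi_k$ be vectors, not all zero, and let $m\ge0$. Let $A'$ be the compression of $A$ to the finite-dimensional space spanned by the vectors $\mathrm{Op}(q)\psi_i$ with $q\in\mathcal P_m$. Then $A'$ is admissible, and*

$$\langle\mathrm{Op}(p)(A')\psi_i,\psi_j\rangle=\langle\mathrm{Op}(p)(A)\psi_i,\psi_j\rangle\qquad(p\in\mathcal P_{2m+1}).$$

*Proof.* Compression does not enlarge the numerical range. The subspace contains $X_\theta^b\psi_i$ for $b\le m$, so $(X'_\theta)^b\psi_i=X_\theta^b\psi_i$ for these $b$. Splitting a power between the two arguments of the inner product gives the identity for $p=t_\theta^b$ with $b\le2m+1$. These powers span $\mathcal P_{2m+1}$. ∎

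## 3 Marginals and the realization theorem

**Definition 6.** A linear map $L:\mathcal P\to\mathrm{Mat}_k(\mathbb C)$ has *positive marginals on $\Omega$* if $L(\phi(t_\theta))\succeq0$ for every $\theta$ and every real polynomial $\phi$ that is nonnegative on $I_\theta$.

By the theorems of Weierstrass and Riesz, this means that there are positive matrix-valued measures $\nu_\theta$ on $I_\theta$ with $L(\phi(t_\theta))=\int\phi\,\mathrm d\nu_\theta$. We call them the marginals of $L$.

**Theorem 7.** *A linear map $L:\mathcal P\to\mathrm{Mat}_k(\mathbb C)$ has positive marginals on $\Omega$ if and only if there are a Hilbert space $\mathcal E$, an admissible operator $A$ on $\mathcal E$, and a linear map $V:\mathbb C^k\to\mathcal E$ such that*

$$L(p)=V^\dagger\,\mathrm{Op}(p)(A)\,V\qquad(p\in\mathcal P).$$

*If $k=1$ and each marginal is supported on at most $N$ points, one can take $\dim\mathcal E\le N$.*

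*Proof.* A map of this form has positive marginals by the spectral theorem. We prove the converse in six steps.

**Step 1: A commutative model on the space of lines.** Let

$$\Sigma=\{(\theta,t):\theta\in\mathbb R/2\pi\mathbb Z,\ t\in I_\theta\}.$$

This set is compact. For $F\in C(\Sigma)$, the function $\theta\mapsto\int F(\theta,t)\,\mathrm d\nu_\theta(t)$ is continuous. Indeed, it is a trigonometric polynomial when $F=e^{\mathrm ij\theta}t^b$, these functions span a dense subspace, and every $\nu_\theta$ has total mass $L(1)$.

Let $\mathcal K$ be the Hilbert space obtained from $C(\Sigma;\mathbb C^k)$ with the semi-inner product

$$\langle\varphi,\varphi'\rangle=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{I_\theta}\varphi'(\theta,t)^\dagger\,\mathrm d\nu_\theta(t)\,\varphi(\theta,t)\,\mathrm d\theta .$$

Multiplication by a continuous scalar function is bounded on $\mathcal K$, and it is positive if the function is nonnegative. Let $U$ and $T$ be multiplication by $e^{\mathrm i\theta}$ and by $t$. Let $V$ send a vector to the corresponding constant function. Then

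$$V^\dagger U^jT^bV=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ij\theta}L(t_\theta^b)\,\mathrm d\theta\qquad(j\in\mathbb Z,\ b\ge0).\tag{6}$$

Since $2t_\theta=e^{-\mathrm i\theta}z+e^{\mathrm i\theta}\bar z$, the function $\theta\mapsto L(t_\theta^b)$ contains only the frequencies $-b,-b+2,\dots,b$. Hence

$$V^\dagger U^jT^bV=0\quad\text{if }j>b\text{ or if }j+b\text{ is odd}.\tag{7}$$

**Step 2: The space $\mathcal E$.** Put $P=U^2$ and $S=2UT$. These operators commute, $P$ is unitary, and $S^\dagger P=S$. Let $\mathcal H$ be the closed span of the ranges of $P^aS^bV$ for $a,b\ge0$. It is invariant under $P$ and $S$. Define

$$\mathcal E=\mathcal H\ominus P\mathcal H.$$

By (7), $V^\dagger P^aS^bV=0$ for $a\ge1$. Thus the range of $V$ lies in $\mathcal E$. We also have

$$\langle U^j\psi,\psi'\rangle=0\qquad(\psi,\psi'\in\mathcal E,\ j\ne0).\tag{8}$$

For even $j$, this follows from the definition of $\mathcal E$. For odd $j$, the parity condition in (7), applied to the spanning vectors, gives $U^j\mathcal H\perp\mathcal H$.

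**Step 3: The operator $A$.** Let $A$ be the compression of $S$ to $\mathcal E$. For $\psi\in\mathcal E$ and $\varphi\in\mathcal H$,

$$\langle S\psi,P^2\varphi\rangle=\langle\psi,S^\dagger P^2\varphi\rangle=\langle\psi,PS\varphi\rangle=0.$$

Therefore $S\psi\in\mathcal H\ominus P^2\mathcal H=\mathcal E\oplus P\mathcal E$. Its component in $\mathcal E$ is $A\psi$. For $\psi'\in\mathcal E$,

$$\langle S\psi,P\psi'\rangle=\langle\psi,S\psi'\rangle=\langle\psi,A\psi'\rangle=\langle A^\dagger\psi,\psi'\rangle,$$

which identifies the other component. We obtain

$$S\psi=A\psi+PA^\dagger\psi\qquad(\psi\in\mathcal E).\tag{9}$$

**Step 4: The moments.** Since $S$ commutes with $P$, iteration of (9) together with (4) gives

$$S^b\psi=\sum_{a=0}^b\binom ba P^a\,\mathrm{Op}(z^{b-a}\bar z^a)(A)\,\psi .$$

By (8), it follows that

$$V^\dagger P^{-a}S^bV=\binom baV^\dagger\,\mathrm{Op}(z^{b-a}\bar z^a)(A)\,V\qquad(0\le a\le b).$$

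By (6), the left side also equals

$$\frac1{2\pi}\int_0^{2\pi}e^{-2\mathrm ia\theta}L\big((z+e^{2\mathrm i\theta}\bar z)^b\big)\,\mathrm d\theta=\binom baL(z^{b-a}\bar z^a).$$

These monomials span $\mathcal P$, so $L=V^\dagger\,\mathrm{Op}(\cdot)(A)\,V$.

**Step 5: The numerical range.** Let $\psi\in\mathcal E$ be a unit vector, and put $z_*=\langle A\psi,\psi\rangle$. Equation (9) reads $2T\psi=U^{-1}A\psi+UA^\dagger\psi$. By (8), multiplication by a trigonometric polynomial $\beta(\theta)$ satisfies

$$\langle\beta\psi,\psi\rangle=\frac1{2\pi}\int_0^{2\pi}\beta\,\mathrm d\theta,\qquad\langle\beta T\psi,\psi\rangle=\frac1{2\pi}\int_0^{2\pi}\beta(\theta)\,t_\theta(z_*)\,\mathrm d\theta .$$

Both identities extend to continuous $\beta$ by uniform approximation. If $\beta\ge0$, then $\beta(\theta)(\sigma(\theta)-t)\ge0$ on $\Sigma$, so

$$\int_0^{2\pi}\beta(\theta)\big(\sigma(\theta)-t_\theta(z_*)\big)\,\mathrm d\theta\ge0.$$

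Hence $t_\theta(z_*)\le\sigma(\theta)$ for all $\theta$. This says that $z_*\in\Omega$.

**Step 6: The dimension.** Suppose that $k=1$ and that each marginal is supported on at most $N$ points. For continuous $\varphi,\varphi'$, define

$$[\varphi,\varphi'](\theta)=\int\varphi\,\overline{\varphi'}\,\mathrm d\nu_\theta.$$

By Cauchy–Schwarz, this bracket extends continuously to a map $\mathcal K\times\mathcal K\to L^1(\mathrm d\theta)$. Its Fourier coefficients are the numbers $\langle U^j\varphi,\varphi'\rangle$.

The matrix of brackets of $N+1$ continuous functions is singular at every $\theta$. Passing to almost everywhere convergent subsequences, the same holds almost everywhere for any $N+1$ elements of $\mathcal K$. For orthonormal elements of $\mathcal E$, however, (8) shows that this matrix is the identity almost everywhere. Thus $\dim\mathcal E\le N$. ∎

The marginal of a compactly supported distribution $w$ in direction $\theta$ is its push-forward $\mathcal R_\theta w$ under $t_\theta$. For integrable $w$, this is the integral of $w$ over the lines $t_\theta=t$. The *Wigner distribution* of $(X,Y)$ in a state is the distribution whose marginals are the spectral distributions of the operators $X_\theta$ in that state [SW18].

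**Corollary 8.** *A compactly supported distribution $w$ on $\mathbb R^2$ is the Wigner distribution of two bounded self-adjoint operators in some state if and only if every $\mathcal R_\theta w$ is a probability measure. The state can be taken pure. The operators can be taken to be matrices of order at most $N$ if and only if, in addition, every marginal is supported on at most $N$ points.*

*Proof.* Necessity is clear. Conversely, choose $\Omega$ containing the support of $w$, and apply Theorem 7 to $L(p)=\langle w,p\rangle$. The vector $V1$ has norm one. The spectral distribution of $X_\theta$ in this vector has the same moments as $\mathcal R_\theta w$. Both measures have compact support, so they coincide. ∎

## 4 The exact worst-case error

We now dualize Theorem 7. Let $\mathcal C_k$ be the cone of finite sums $\sum_jF_j(t_{\theta_j})$, where each $F_j$ is a univariate polynomial with Hermitian $k\times k$ coefficients that is positive semidefinite on $I_{\theta_j}$. We apply $\mathrm{Op}$ to matrix polynomials entry by entry.

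**Theorem 9.** *Let $G$ be a polynomial in $x,y$ with Hermitian $k\times k$ coefficients. If $G\in\mathcal C_k$, then $\mathrm{Op}(G)(A)\succeq0$ for every admissible matrix $A$. If $\mathrm{Op}(G)(A)\succ0$ for every admissible matrix $A$, then $G\in\mathcal C_k$.*

*Proof.* The block matrix $\mathrm{Op}(F(t_\theta))$ is unitarily equivalent to the direct sum of the values of $F$ at the eigenvalues of $X_\theta$. This proves the first assertion.

For the second, suppose that $G\notin\mathcal C_k$. Every polynomial $H$ with Hermitian coefficients is a finite sum of terms $Bt_\theta^b$ with $B$ Hermitian. Thus $cI-H\in\mathcal C_k$ for large $c$. Define

$$q(H)=\inf\{c\in\mathbb R:\ cI-H\in\mathcal C_k\}.$$

Evaluation at a point of $\Omega$ shows that $q$ is finite and that $q(\pm I)=\pm1$. The functional $q$ is sublinear, and $q(-G)\ge0$ because $G\notin\mathcal C_k$.

The Hahn–Banach theorem gives a real linear functional $\omega\le q$ with $\omega(-G)=q(-G)$. It satisfies

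$$\omega(I)=1,\qquad\omega\ge0\text{ on }\mathcal C_k,\qquad\omega(G)\le0.$$

Extend $\omega$ complex linearly, and put $L(p)_{ab}=\omega(p\,e_ae_b^\dagger)$, where $e_1,\dots,e_k$ is the standard basis. For $v\in\mathbb C^k$ we have $v^\dagger L(p)v=\omega(p\,\bar v\bar v^\dagger)$. Hence $L$ has positive marginals on $\Omega$.

Take $A$ and $V$ from Theorem 7, and put $\psi_a=Ve_a$. Then $\sum_a\|\psi_a\|^2=\omega(I)=1$, and

$$\sum_{a,b}\langle\mathrm{Op}(G_{ab})\psi_b,\psi_a\rangle=\omega(G)\le0.$$

Lemma 5 replaces $A$ by an admissible matrix without changing this sum. For that matrix, $\mathrm{Op}(G)$ is not positive definite. ∎

**Definition 10.** A *ridge certificate of size $\gamma$* for $p\in\mathcal P$ consists of finitely many angles $\theta_j$ and univariate polynomials $p_j,a_j,b_j$, with $a_j,b_j$ real, such that

$$p=\sum_jp_j(t_{\theta_j}),\qquad\sum_ja_j(t_{\theta_j})=\sum_jb_j(t_{\theta_j})=\gamma,$$

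and such that $a_j,b_j\ge0$ and $|p_j|^2\le a_jb_j$ on $I_{\theta_j}$. Let $\Gamma_\Omega(p)$ be the infimum of the sizes of all certificates for $p$.

**Theorem 11.** *For every $p\in\mathcal P$, we have $\|p\|_{\mathrm{Op}(\Omega)}=\Gamma_\Omega(p)$. For every $g\in\mathcal W(\Omega)$,*

$$\|g\|_{\mathrm{Op}(\Omega)}=\inf_{p\in\mathcal P}\big(\Gamma_\Omega(p)+\|g-p\|_{W(\Omega)}\big).\tag{10}$$

*In particular, if $f$ is analytic near $\Omega$, then (10) with $g=f-h$ is the exact worst-case error of the LCHS formula (1).*

*Proof.* A certificate of size $\gamma$ exists precisely when

$$G_\gamma=\begin{pmatrix}\gamma&p\\ \bar p&\gamma\end{pmatrix}\in\mathcal C_2.$$

In that case $\mathrm{Op}(G_\gamma)\succeq0$, so $\|\mathrm{Op}(p)\|\le\gamma$. Conversely, if $\gamma>\|p\|_{\mathrm{Op}(\Omega)}$, then $\mathrm{Op}(G_\gamma)\succ0$ for all admissible matrices. Theorem 9 then gives a certificate of size $\gamma$.

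The inequality "$\le$" in (10) follows from (3) and the triangle inequality. For the reverse inequality, let $p\to g$ in $\mathcal W(\Omega)$. ∎

**Remark 1.** For polynomials $f$ in $z$, Theorem 11 identifies the best constant in Crouzeix's inequality on $\Omega$ with the supremum of $\Gamma_\Omega(f)/\|f\|_{L^\infty(\Omega)}$. For instance, the bound $\|f(A)\|\le(1+\sqrt2)\|f\|_{L^\infty(W(A))}$ of [CP17] gives $\Gamma_\Omega(f)\le(1+\sqrt2)\|f\|_{L^\infty(\Omega)}$. Any better constant transfers in the same way.

Theorem 7 also gives lower bounds without requiring us to write down a matrix.

**Lemma 12.**

(a) *If $L:\mathcal P\to\mathrm{Mat}_2(\mathbb C)$ has positive marginals on $\Omega$, then*

$$|L(p)_{12}|\le\sqrt{L(1)_{11}L(1)_{22}}\;\|p\|_{\mathrm{Op}(\Omega)}\qquad(p\in\mathcal P).$$

(b) *Let $w$ and $\rho$ be integrable functions supported in $\Omega$, with $\rho$ real. If $|\mathcal R_\theta w|\le\mathcal R_\theta\rho$ for every $\theta$, then*

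$$\Big|\int wg\Big|\le\|g\|_{\mathrm{Op}(\Omega)}\int\rho\qquad(g\in\mathcal W(\Omega)).$$

*Proof.* By Theorem 7, $L(p)_{12}=\langle\mathrm{Op}(p)Ve_2,Ve_1\rangle$ and $\|Ve_a\|^2=L(1)_{aa}$. Lemma 5 now gives (a). For (b), apply (a) to

$$L(p)=\int p\begin{pmatrix}\rho&w\\ \bar w&\rho\end{pmatrix},$$

and use the density of polynomials in $\mathcal W(\Omega)$. ∎

### 4.1 A closed formula on the disc

Let $E_{m-1}(\phi)$ be the distance in $C[-1,1]$ from $\phi$ to the polynomials of degree less than $m$. For $m=0$, it is the supremum norm of $\phi$.

**Corollary 13.** *Let $m\ge0$, and let $\phi$ be a polynomial with $\phi(-t)=(-1)^m\phi(t)$. Then*

$$g=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm im\theta}\phi(t_\theta)\,\mathrm d\theta\qquad\text{satisfies}\qquad\|g\|_{\mathrm{Op}(D_1)}=E_{m-1}(\phi).$$

*Proof.* Subtracting a polynomial of degree less than $m$ from $\phi$ does not change $g$. The upper bound therefore follows from $\|X_\theta\|\le1$.

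For the lower bound, the Hahn–Banach theorem gives a complex measure $\tau$ on $[-1,1]$, of total variation at most one, which annihilates polynomials of degree less than $m$ and satisfies $\int\phi\,\mathrm d\tau=E_{m-1}(\phi)$. After symmetrization, we may assume that $\tau$ has the parity of $m$. Then $|\tau|$ is even. Consider the positive matrix-valued measures

$$\nu_\theta=\begin{pmatrix}|\tau|&e^{-\mathrm im\theta}\tau\\ e^{\mathrm im\theta}\bar\tau&|\tau|\end{pmatrix}.$$

The $b$-th moment of $\nu_\theta$ contains only frequencies from $\{-b,-b+2,\dots,b\}$. Expanding $t_\theta^b$ in $z$ and $\bar z$ shows that there is a linear map $L$ with $L(t_\theta^b)=\int t^b\,\mathrm d\nu_\theta$ for all $b$ and $\theta$. It has positive marginals on $D_1$, and $L(g)_{12}=E_{m-1}(\phi)$. Apply Lemma 12(a). ∎

For example, let $a\ge b$ and take $\phi=(2t)^{a+b}$ and $m=a-b$. Over matrices of numerical radius at most one, the norm of the sum of all words with $a$ letters $A$ and $b$ letters $A^\dagger$ has supremum

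$$2^{a+b}E_{a-b-1}(t^{a+b}).$$

The case $b=0$ is the classical sharp bound $\|A^a\|\le2$; see [BS67].

## 5 Comparison with the Wiener norm and the supremum norm

A single family of symbols separates the norms in (3). For $z_0\in\mathbb C$ and $n\ge0$, define

$$g_n(z)=\frac{(\bar z-\bar z_0)^n}{(z-z_0)^{n+1}}.$$

Its worst-case norm depends on the position of $z_0$ relative to $\Omega$. Constants in this section may depend on $\Omega$, on $z_0$ and on fixed cutoffs, but not on $n$ or $R$.

Fix a nonzero cutoff $\chi\in C_c^\infty(\operatorname{int}\Omega\setminus\{z_0\})$ with $\chi\ge0$. For $n\ge1$, put $w_n=n\chi\,\overline{g_n}$.

**Lemma 14.** *For all $\theta$ and $t$,*

$$|\mathcal R_\theta w_n(t)|\le Cn\big(1+n|t-t_\theta(z_0)|\big)^{-2}.$$

*Proof.* Translate so that $z_0=0$. Then $w_n=n\chi_1\varepsilon_n$, where $\chi_1=\chi/\bar z$ and $\varepsilon_n=(z/\bar z)^n$. On the line $z=e^{\mathrm i\theta}(t+\mathrm is)$, we have

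$$\partial_s\varepsilon_n=2\mathrm int\,|z|^{-2}\varepsilon_n.$$

For $t\ne0$, two integrations by parts give

$$\Big|\int\chi_1\varepsilon_n\,\mathrm ds\Big|\le\frac1{4n^2t^2}\int\big|\partial_s\big(|z|^2\partial_s(|z|^2\chi_1)\big)\big|\,\mathrm ds\le\frac C{n^2t^2}.$$

The integral is also bounded by a constant. Combining the two bounds proves the lemma. ∎

**Proposition 15.** *If $z_0\notin\Omega$, then*

$$\|g_n\|_{\mathrm{Op}(\Omega)}=\|g_n\|_{L^\infty(\Omega)}=\frac1{\operatorname{dist}(z_0,\Omega)},\qquad\|g_n\|_{W(\Omega)}\ge cn.$$

*Moreover, every representation $g_n=\int\phi_\theta(t_\theta)\,\mathrm d\tau(\theta)$ on $\Omega$, with $\tau$ a finite positive measure and $\phi_\theta(t)$ jointly Borel, satisfies $\int\sup_{I_\theta}|\phi_\theta|\,\mathrm d\tau\ge cn$.*

*Proof.* After a rigid motion, assume that $z_0=0$ and $\Omega\subset\{x\ge\delta\}$, where $\delta=\operatorname{dist}(z_0,\Omega)$. Let $A$ be an admissible matrix.

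For $|\zeta|<1$, the invertible real-linear map $z\mapsto z-\zeta\bar z$ takes $W(A)$ onto $W(A-\zeta A^\dagger)$. The Fourier formula for $\mathrm{Op}$ is covariant under real-linear changes of variables. Applying the analytic calculus to $1/z$ therefore gives

$$\mathrm{Op}\Big(\frac1{z-\zeta\bar z}\Big)=(A-\zeta A^\dagger)^{-1}.$$

The expansion $(z-\zeta\bar z)^{-1}=\sum_n\zeta^ng_n$ converges in $C^2$ near $\Omega$. Compare coefficients, and write $A=X^{1/2}(I+\mathrm iK)X^{1/2}$ with $K=X^{-1/2}YX^{-1/2}$. This yields

$$\mathrm{Op}(g_n)=A^{-1}(A^\dagger A^{-1})^n=X^{-1/2}(I-\mathrm iK)^n(I+\mathrm iK)^{-n-1}X^{-1/2}.$$

Since $K$ is Hermitian, the norm is at most $1/\delta$. The point of $\Omega$ nearest to $z_0$ attains this value.

By Lemma 14, $\|\mathcal R_\theta w_n\|_{L^1}\le C$. Hence

$$\Big|\int w_n\,\phi(t_\theta)\Big|\le C\sup_{I_\theta}|\phi|$$

for every bounded Borel function $\phi$. Plane waves are ridge functions of modulus one, so also $|\int w_ng|\le C\|g\|_{W(\Omega)}$ for all $g\in\mathcal W(\Omega)$. Both lower bounds now follow from $\int w_ng_n=n\int\chi|z|^{-2}$. ∎

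**Proposition 16.** *Suppose that $z_0+D_{2r}\subset\Omega$ and that $\chi$ is supported in $z_0+D_r$. Then $\|\chi g_n\|_{\mathrm{Op}(\Omega)}\ge cn$.*

*Proof.* After translation and scaling, assume that $z_0=0$ and $r=1$. Define

$$\rho_n(z)=n^2(1+n|z|)^{-3}\,\mathbf 1_{D_2}(z),\qquad\text{so that}\qquad\int\rho_n\le\pi.$$

Let $|t|\le1$, and consider the segment $z=e^{\mathrm i\theta}(t+\mathrm is)$ with $|s|\le\frac12(|t|+\frac1n)$. It lies in $D_2$, and on it $1+n|z|\le\frac32(1+n|t|)$. Integrating over this segment gives

$$\mathcal R_\theta\rho_n(t)\ge\tfrac8{27}\,n(1+n|t|)^{-2}.$$

For $|t|>1$, the marginal $\mathcal R_\theta w_n(t)$ vanishes. Lemma 14 thus gives $|\mathcal R_\theta w_n|\le C\mathcal R_\theta\rho_n$ everywhere. By Lemma 12(b),

$$n\int\chi^2|z|^{-2}=\int w_n\,\chi g_n\le C\pi\,\|\chi g_n\|_{\mathrm{Op}(\Omega)}.\qquad∎$$

We next turn these examples into LCHS symbols. Let $\mathcal B_R$ be the set of functions $h=\int_{D_R}e^{-\mathrm i(ux+vy)}\,\mathrm d\mu$ with $|h|\le1$ on $\mathbb R^2$.

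**Theorem 17.** *There are $c,C,R_0>0$, depending only on $\Omega$, such that the following hold for $R\ge R_0$.*

(a) *Every $h\in\mathcal B_R$ satisfies $\|h\|_{W(\Omega)}\le CR$.*

(b) *Some $h_1\in\mathcal B_R$ satisfies $\|h_1\|_{\mathrm{Op}(\Omega)}\le C$ and $\|h_1\|_{W(\Omega)}\ge cR$.*

(c) *Some $h_2\in\mathcal B_R$ satisfies $\|h_2\|_{\mathrm{Op}(\Omega)}\ge cR$.*

*Both examples can be chosen with $\|h_i\|_W\le CR$.*

*Proof.* Bernstein's inequality bounds the derivatives of $h$ of order $j$ by $R^j$. Part (a) follows by applying (5), with $r=R$, to a fixed cutoff times $h$.

For (b), choose $z_0\notin\Omega$ and put $2\delta=\operatorname{dist}(z_0,\Omega)$. Let $F_n=\eta g_n$, where $\eta\in C_c^\infty(\mathbb C\setminus\{z_0\})$ equals one on $\Omega+D_\delta$. For (c), let $F_n=\chi g_n$ as in Proposition 16. In both cases $\|F_n\|_{L^\infty}\le C$ and $\|\Delta F_n\|_{L^2}\le Cn^2$, so (5) gives $\|F_n\|_W\le Cn$.

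Choose a Schwartz function $\kappa$ whose Fourier multiplier takes values in $[0,1]$, equals one on $D_{1/2}$, and vanishes outside $D_1$. Put $\kappa_R=R^2\kappa(R\,\cdot)$ and $h=\kappa_R*F_n$. Then $h$ has frequencies in $D_R$, and

$$\|h\|_{L^\infty}\le C,\qquad\|h\|_W\le Cn,\qquad\|h-F_n\|_W\le Cn^2/R,$$

where the last bound uses (5). Take $n=\lfloor\beta R\rfloor$ with a small fixed $\beta>0$. The lower bounds of Propositions 15 and 16 then pass from $F_n$ to $h$, with half the constant.

It remains to prove the upper bound in (b). For $|a|\le\delta$, the translate $F_n(\cdot-a)$ agrees on $\Omega$ with the symbol $g_n$ centered at $z_0+a$. By Proposition 15, its worst-case norm is at most $1/\delta$. For all other $a$, we use the Wiener bound $Cn$. Thus

$$\|h\|_{\mathrm{Op}(\Omega)}\le\frac{\|\kappa\|_{L^1}}\delta+Cn\int_{|a|>\delta}|\kappa_R(a)|\,\mathrm da\le C.$$

Dividing $h$ by a constant puts it in $\mathcal B_R$. ∎

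To see the consequence for LCHS, start from any formula of radius $R\ge R_0$ whose residual has local Wiener norm at most $\epsilon$. Adding $\epsilon h_1$ gives a formula with worst-case error $O(\epsilon)$, although its Wiener bound is at least $(cR-1)\epsilon$. Adding $\epsilon h_2$ gives a formula with error at most $2\epsilon$ on all admissible normal matrices, although its worst-case error is at least $(cR-1)\epsilon$. In both cases, $\lambda$ changes by only $O(R\epsilon)$.

**Corollary 18.** *The estimate $\|g\|_{\mathrm{Op}(\Omega)}\le C_\alpha\|g\|_{C^\alpha(\mathbb R^2)}$, for all $g\in C_c^\infty(\mathbb R^2)$, holds if $\alpha>1$ and fails if $0\le\alpha<1$.*

*Proof.* For $1<\alpha'<\alpha$, multiplication by a cutoff maps $C^\alpha$ into $H^{\alpha'}$. By Cauchy–Schwarz, the $H^{\alpha'}$ norm bounds the Wiener norm. For $\alpha<1$, combine $\|\chi g_n\|_{C^\alpha}\le Cn^\alpha$ with Proposition 16. ∎

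## 6 Computing the error by convex optimization

Theorem 11 does not bound the degree of a certificate. For computation, one can instead use a moment program in the style of [HM04, HKM12]. The general programs are indexed by words, so their size is exponential in the degree. For the Weyl calculus, commutative monomials suffice.

Fix $m\ge0$. Let $\mathcal Q=\mathcal P_m\otimes\mathbb C^2$, which has dimension $(m+1)(m+2)$. The variables are Hermitian forms $G_0,G_x,G_y$ on $\mathcal Q$ and a linear functional $\ell$ on $\mathcal P_{2m+1}$. With $G_\theta=\cos\theta\,G_x+\sin\theta\,G_y$, impose the following constraints for all $\theta$, for $i=1,2$, and for all $q\in\mathcal Q$:

$$G_\theta\preceq\sigma(\theta)G_0,\qquad G_0(e_i,e_i)=1,\tag{11}$$

$$G_0(t_\theta^{b+1}e_i,q)=G_\theta(t_\theta^be_i,q)\qquad(0\le b<m),\tag{12}$$

$$\ell(t_\theta^{2b})=G_0(t_\theta^be_2,t_\theta^be_1),\qquad\ell(t_\theta^{2b+1})=G_\theta(t_\theta^be_2,t_\theta^be_1)\qquad(0\le b\le m).\tag{13}$$

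**Theorem 19.** *For $p\in\mathcal P_{2m+1}$, the maximum of $\operatorname{Re}\ell(p)$ subject to (11)–(13) equals $\|p\|_{\mathrm{Op}(\Omega)}$. The supremum in (2) is attained by a matrix of order at most $(m+1)(m+2)$. If $\Omega$ is a polygon or a disc, this optimization problem is a finite semidefinite program with blocks of order $O((m+1)^2)$.*

*Proof.* Given an admissible matrix and unit vectors $\psi_1,\psi_2$, define

$$J(q_1e_1+q_2e_2)=\mathrm{Op}(q_1)\psi_1+\mathrm{Op}(q_2)\psi_2.$$

The forms $\langle J\cdot,J\cdot\rangle$, $\langle XJ\cdot,J\cdot\rangle$ and $\langle YJ\cdot,J\cdot\rangle$, together with $\ell=\langle\mathrm{Op}(\cdot)\psi_2,\psi_1\rangle$, satisfy the constraints.

Conversely, take a feasible point. Adding (11) at $\theta$ and at $\theta+\pi$ shows that $G_0\succeq0$. We also have $-CG_0\preceq G_\theta\preceq CG_0$, so $G_x$ and $G_y$ descend to the Hilbert space $\mathcal Q/\ker G_0$. There they define Hermitian matrices $X,Y$, and $X+\mathrm iY$ is admissible by (11).

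Let $\psi_i$ be the class of $e_i$. By (12), the class of $t_\theta^be_i$ is $X_\theta^b\psi_i$ for $b\le m$. Then (13) gives $\ell(p)=\langle\mathrm{Op}(p)\psi_2,\psi_1\rangle$. This proves equality of the two suprema. They are attained because the admissible matrices of each order form a compact set.

Equations (12) and (13) are identities between trigonometric polynomials of degree $O(m+1)$, so they amount to polynomially many linear equations. For a polygon, it suffices to impose (11) at the outer normals of the edges. For the unit disc, the matrix Fejér–Riesz theorem shows, as in Ando's criterion [Ando73], that the inequalities in (11) are equivalent to

$$\begin{pmatrix}G_0+Z&G_x+\mathrm iG_y\\ G_x-\mathrm iG_y&G_0-Z\end{pmatrix}\succeq0\quad\text{for some Hermitian }Z.$$

Other discs reduce to this one by an affine change of variables. ∎

This gives a verifier for (1) at any prescribed accuracy. Suppose that $\Omega\subset D_r$. For $d\ge2eRr$, the Taylor polynomial $h_d$ of $h$ satisfies

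$$\|h-h_d\|_{\mathrm{Op}(\Omega)}\le\lambda\sum_{j>d}\frac{(Rr)^j}{j!}\le\lambda\,2^{-d}.$$

A function $f$ analytic near $\Omega$ has polynomial approximants that converge geometrically on $\Omega$. By the inequality of [CP17] quoted in Remark 1, they also converge geometrically in the norm (2). Hence degree $O\big(R+\log\frac{2+\lambda}{\delta}\big)$ determines the worst-case error to additive accuracy $\delta\in(0,1)$, with a constant depending on $f$ and $\Omega$.

## 7 Failure for three operators

Ridge functions, marginals and the Weyl calculus are defined in the same way for triples $\mathbf X=(X_1,X_2,X_3)$. Here the moments obey an additional constraint: the even ones must be sums of squares.

**Theorem 20.** *There is a bounded function $w$ supported in the unit ball of $\mathbb R^3$ whose marginals are all probability densities, but which is not the Wigner distribution of any three bounded self-adjoint operators in any state. There is also a real polynomial $p$ of degree six with $\mathrm{Op}(p)\succ0$ for all Hermitian triples, which is not a sum of ridge polynomials that are nonnegative on the unit ball.*

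*Proof.* The Motzkin form

$$M(\xi)=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2$$

is nonnegative but is not a sum of squares. The cone of sextic forms that are sums of squares is closed. For both facts, see [Rez00].

Choose a real, even, smooth function $\beta$ supported in the unit ball such that

$$\int\beta(\mathbf x)(\xi\cdot\mathbf x)^6\,\mathrm d\mathbf x=M(\xi).$$

A radial bump times a suitable sextic form has this property, because the Gram matrix of the sextic monomials is invertible. For $R>1$, put

$$w_0(\mathbf x)=\int_1^R\beta(\mathbf x/r)\,r^{-10}\,\mathrm dr.$$

Its sixth moment form is $M(\xi)\log R$.

For a unit vector $\xi$, let $\beta_\xi$ be the marginal of $\beta$. It is even, supported in $[-1,1]$, and bounded uniformly in $\xi$. The marginal of $w_0$ is

$$\mathcal R_\xi w_0(t)=\int_1^R\beta_\xi(t/r)\,r^{-8}\,\mathrm dr.$$

This is at least $-C$ for $|t|\le1$, and it vanishes for $|t|>R$. For $1<|t|\le R$, the scales $r<1$ contribute nothing, so

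$$\mathcal R_\xi w_0(t)=\frac{M(\xi)}{2|t|^7}-\int_R^\infty\beta_\xi(t/r)\,r^{-8}\,\mathrm dr\ge-CR^{-7}.$$

Let $B_r$ be the ball of radius $r$. These estimates show that

$$w=w_0+K\big(\mathbf 1_{B_2}+R^{-9}\mathbf 1_{B_{2R}}\big)$$

has nonnegative, nonzero marginals for some $K$ independent of $R$. Its sixth moment form is $M(\xi)\log R+K'|\xi|^6$, with $K'$ also independent of $R$. By closedness of the cone, this is not a sum of squares when $R$ is large. Fix such an $R$, and rescale $w$ to have mass one and support in the unit ball.

Separate its sixth moment form from the cone of sums of squares by a linear functional. Write this functional as a real combination $F\mapsto\sum_jc_jF(\xi_j)$ of point evaluations, and put $p_0=\sum_jc_j(\xi_j\cdot\mathbf x)^6$. Then $\int wp_0<0$. On the other hand, for any bounded self-adjoint triple and any vector $\psi$,

$$\langle\mathrm{Op}(p_0)\psi,\psi\rangle=\sum_jc_j\|(\xi_j\cdot\mathbf X)^3\psi\|^2\ge0,$$

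because $\|(\xi\cdot\mathbf X)^3\psi\|^2$ is a sum of squares of real cubic forms in $\xi$. Thus $w$ is not a Wigner distribution.

Finally, take $p=p_0+\epsilon$ with $\epsilon>0$ so small that $\int wp<0$. Every ridge polynomial that is nonnegative on the unit ball has nonnegative integral against $w$, so $p$ is not a sum of such polynomials. ∎

## 8 Conclusion and discussion

For two Hermitian matrices constrained only by a compact convex numerical range, the spectral theorem in each direction accounts for all estimates on the Weyl calculus. This turns the worst-case error of an LCHS formula into a scalar extremal problem and measures how much the Wiener bound can lose.

Several questions remain. We have not bounded the degree or the number of directions in a nearly optimal ridge certificate. Corollary 18 leaves the endpoint $\alpha=1$ undecided. Finally, the gaps in Theorem 17 are proved for constructed residuals. We do not know how large they are for the optimized formulas of [NY26a], and we claim no reduction in query complexity. Theorem 19 provides a way to measure these gaps on the square and the disc.
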